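# The Computational Value of Diffusing the Condition in Score-Based Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-speed diffusion model adds noise to the target and to the condition at different rates. It was proposed in the hope that an intermediate rate would beat both a clean condition and equal rates. We prove that it can, by a superpolynomial margin. Assuming one-way functions, we construct an inverse problem with three regimes. At low speeds no small network approximates the score. At high speeds an accurate network can be useless to every efficient sampler. At intermediate speeds a small accurate network exists, and every accurate network yields accurate posterior samples.

The mechanism is general. Fast diffusion makes the score of any Lipschitz inverse problem as easy as that of its prior, and corrector steps remove the resulting bias whenever the posterior depends regularly on measurement noise. We also determine, up to constants in the exponent, the worst-case cost of sampling a posterior that is only Lipschitz in the condition.

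## 1. Introduction

Score-based diffusion models [1] are widely used to sample the posterior $p(x|y)$ of an inverse problem. Batzolis, Stanczuk, Schönlieb and Etmann [2] compared three ways of doing so. The conditional denoising estimator (CDE) keeps the condition $y$ clean. The conditional diffusive estimator (CDiffE) diffuses $y$ as fast as $x$. Their conditional multi-speed diffusive estimator (CMDE) diffuses $y$ at a speed of its own.

They argued that noise on $y$ lowers the *optimization error* of fitting the score, while creating an *approximation error* because a different score is fitted. They proved that the second error vanishes with the speed when $(x,y)$ has a smooth positive density, and chose the speed by trial and error. This leaves open whether diffusing the condition ever makes a hard problem easy, and what it costs to undo the bias. We answer both questions.

**Our contributions:**

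1. We prove that an intermediate speed can be superpolynomially better than both CDE and CDiffE (Theorem 3, the main result).
2. We show that balancing the two errors cannot explain such a gain, since CDE always matches their sum (Proposition 1).
3. We identify a mechanism that does explain it (Theorems 1 and 2). It solves every regular Lipschitz inverse problem in polynomial time from an unconditional score, with no isoperimetric assumption on the prior or posterior.
4. For posteriors that are $L$-Lipschitz in $y\in\mathbb R^{n_y}$, we show that sampling at speed ratio $\epsilon\le 1/L$ takes $\exp(\Theta(\epsilon^2L^2n_y))$ score evaluations, up to polynomial factors (Theorem 4).

## 2. Notation

- **Variables.** The vectors $x\in\mathbb R^{n_x}$ and $y\in\mathbb R^{n_y}$ have finite second moments, and $d=n_x+n_y$. The letters $\zeta,\xi$, with or without indices, denote independent standard Gaussian vectors. We write $\mathcal N_\sigma=\mathcal N(0,\sigma^2I)$, and $C,c$ are positive absolute constants.
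- **Diffusion.** For $\sigma\in[\sigma_{\min},\sigma_{\max}]$,
$$x_\sigma=x+\sigma\zeta,\qquad y_\sigma=y+\epsilon\sigma\xi .$$
We call $\epsilon$ the *speed*. CDE has $\epsilon=0$ and CDiffE has $\epsilon=1$. We assume $\Lambda:=\ln(\sigma_{\max}/\sigma_{\min})\ge1$.
- **Sampling error.** At resolution $\rho\ge\sigma_{\min}$, a sampler with output $\hat x$ has error
$$\mathrm{err}=\mathbb E_y\,\mathrm{TV}\big(\mathrm{Law}(\hat x|y),\ p(\cdot|y)*\mathcal N_\rho\big).$$
- **Size.** Size means Boolean circuit size, with real numbers rounded to polynomially many bits. This covers neural networks of polynomial size and precision. We omit exponentially small rounding errors.

## 3. Methods

### 3.1. Background: two errors and a sampler

By Tweedie's formula, learning the joint score is equivalent to learning the denoiser
$$m=(m^x,m^y)=\mathbb E[(x,y)\,|\,x_\sigma,y_\sigma].$$
For a network $D=(D^x,D^y)$, the likelihood-weighted loss of [2] exceeds its minimum by the **optimization error**
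$$\mathcal E_\epsilon(D)=\int_{\sigma_{\min}}^{\sigma_{\max}}\mathbb E\big[|D^x-m^x|^2+\epsilon^{-2}|D^y-m^y|^2\big]\frac{d\sigma}{\sigma^3}.$$
For CDE, and for an unconditional model, only the first term is present. With $m_0=\mathbb E[x|x_\sigma,y]$, the **approximation error** is
$$\mathcal A_\epsilon=\int_{\sigma_{\min}}^{\sigma_{\max}}\mathbb E|m^x-m_0|^2\,\frac{d\sigma}{\sigma^3}.$$

We use a predictor-corrector sampler with parameters $\gamma\ge2$ and $K\ge2\gamma\Lambda$. Put $h=\Lambda/K$ and $\eta=\gamma h$. Draw $\omega$ uniformly from $[0,1]$ and let $\sigma_j=\sigma_{\max}e^{-(j+\omega)h}$. Draw one vector $\xi$ and let $Y_j=y+\epsilon\sigma_j\xi$. Starting from $X_0\sim\mathcal N_{\sigma_0}$, iterate
$$X_{j+1}=X_j+\eta\big(D^x(X_j,Y_j,\sigma_j)-X_j\big)+s_j\zeta_j,\qquad s_j^2=\sigma_{j+1}^2-(1-\eta)^2\sigma_j^2. \tag{1}$$
The output is $X_K+(\rho^2-\sigma_K^2)^{1/2}\zeta_K$.

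For $\gamma=2$ this discretizes the reverse SDE, and larger $\gamma$ adds a Langevin corrector. Unlike the sampler in [2], it reuses one noise vector for the condition.

### 3.2. Balancing the errors does not help

Call a problem **$L$-stable** if
$$W_\infty\big(p(\cdot|y),p(\cdot|y')\big)\le L|y-y'|$$
for all $y,y'$ in a set of full measure. This holds whenever $x$ is generated from $y$ and an independent seed by a map that is $L$-Lipschitz in $y$. No density is required. We write
$$\theta=\epsilon^2L^2n_y .$$

**Proposition 1.** *For every $D$ there is a fixed vector $\xi_0$ such that the CDE network $D'(x_\sigma,y,\sigma)=D^x(x_\sigma,y+\epsilon\sigma\xi_0,\sigma)$ satisfies*
$$\mathcal E_0(D')\le\mathcal E_\epsilon(D)+\mathcal A_\epsilon .$$
*For an $L$-stable problem, $\mathcal A_\epsilon\le4\theta\lceil\Lambda/\ln2\rceil$.*

The proof is in Appendix A.2. The network $D'$ is just $D$ with a shifted input. Thus a diffused condition can make an intractable score tractable only when the approximation error is large.

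### 3.3. Removing both errors

The two errors can instead be removed by different means. First, a high speed removes the optimization error.

**Theorem 1.** *Let $y=A(x)$, where $A$ is $L_A$-Lipschitz. Let $0<\delta<1/2$ and $\epsilon\ge CL_A(d+\ln(\Lambda/\delta))$. There is $N=\mathrm{poly}(d\Lambda/\delta)$ with the following property. Let $D_0$ be a denoiser for the prior $p(x)$ with error at most $1/N$ on $[\sigma_{\min}/N,\sigma_{\max}]$. Then a randomized algorithm using $N$ evaluations of $D_0$ and $A$, and polynomially many other operations, computes a denoiser $D$ with $\mathbb E\,\mathcal E_\epsilon(D)\le\delta$.*

Second, the corrector removes the bias. Let $\mu_\tau$ be the posterior of $x$ given the noisy measurement $y+\tau\xi$, with the same $\xi$ for all $\tau$. Call the problem **$S$-regular** if
$$\mathbb E\,W_2^2(\mu_\tau,\mu_{\tau'})\le S^2(\tau-\tau')^2\qquad\text{for all }\tau,\tau'\ge0 .$$

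**Theorem 2.** *For an $S$-regular problem, any speed and any $D$, the sampler (1) satisfies*
$$\mathrm{err}^2\le C\Big[\frac{\epsilon^2S^2\Lambda}{\gamma}+\gamma\,\mathcal E_\epsilon(D)+\frac{\gamma^2d^2\Lambda^2}{K}+\frac{\mathbb E|x|^2}{\sigma_{\max}^2}+\frac{\epsilon^2S^2\sigma_{\min}^2}{\rho^2}\Big].$$
*Every $L$-stable problem with log-concave $p(y)$ is $3L\sqrt{n_y}$-regular.*

The proofs are in Appendices A.3 and A.4. The prior and the posterior may have arbitrarily many separated modes.

**Corollary 1.** *Let $y=A(x)$ be $S$-regular, and let $S$, $L_A$, $\mathbb E|x|^2$, $1/\rho$ and $1/\delta$ be at most polynomial in $d$. Given a prior denoiser with sufficiently small inverse-polynomial error on a sufficiently large polynomial noise range, the posterior can be sampled to error $\delta$ in polynomial time, counting calls to the denoiser and to $A$ as single steps.*

Indeed, for large $d$ take $\epsilon=L_Ad^2$. Choose $\sigma_{\min},\sigma_{\max},\gamma,K$, in that order, to make the corresponding terms in Theorem 2 small. Then apply Theorem 1 with accuracy $c\delta^2/\gamma$.

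### 3.4. An intermediate speed beats both extremes

**Theorem 3.** *Assume that there are one-way functions secure against polynomial-size circuits. Then there are efficiently samplable inverse problems $y=A(x)$, with $x\in\mathbb R^{4k}$ and $y\in\mathbb R^{3k}$, indexed by even $k$ and a random key, for which the following holds as $k\to\infty$. The noise range is $[k^{-18},k^5]$ and the resolution is $\rho=k^{-6}$.*

*(a) **Slow speeds, including CDE:** $0\le\epsilon\le k^{-20}$. For every key, every polynomial-size denoiser has $\mathcal E_\epsilon\ge k/3$. Each such denoiser can be replaced by another of polynomial size, with loss at most $o(1)$ larger, for which (1) has error $1-o(1)$ for all $\gamma$ and $K$.*

*(b) **Intermediate speeds:** $k^{-11}\le\epsilon\le k^{-10}$. For every key and every constant $q$, some polynomial-size denoiser has $\mathcal E_\epsilon\le k^{-q}$. For every denoiser with $\mathcal E_\epsilon\le k^{-25}$, the sampler (1) has error $o(1)$ after polynomially many steps.*

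*(c) **Fast speeds, including CDiffE:** $k^{-1}\le\epsilon\le1$. For every constant $q$, some polynomial-size denoiser has $\mathcal E_\epsilon\le k^{-q}$ on average over the key. Yet every polynomial-size sampler that calls it as a black box, and is not given the key, has average error $1-o(1)$.*

The proof is in Appendix A.5. The sampler in (b) is not given the key either.

| Speed | Does a small accurate network exist? | Does near-optimal loss guarantee good samples? |
|---|---|---|
| Slow (CDE) | No | No, with any number of corrector steps |
| Intermediate (CMDE) | Yes | Yes |
| Fast (CDiffE) | Yes | No, with any efficient black-box sampler |

Part (a) already holds for a subproblem that is regular, has a Lipschitz forward operator and has a tractable prior. So multi-speed diffusion is efficient on the whole class of Corollary 1, while the CDE score is intractable on some members of that class.

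### 3.5. The cost of the bias without regularity

For a stable problem with log-concave $p(y)$, Theorem 2 needs a corrector strength linear in $\theta$. For general $p(y)$ the cost is exponential in $\theta$.

**Theorem 4.** *Let $0<\epsilon L\le1$.*

*(a) Consider an $L$-stable problem and $0<\delta<1$. Suppose that*
$$\mathcal E_\epsilon(D)\le\delta^2,\qquad \mathbb E|x|^2+\epsilon^{-2}\mathbb E|y|^2\le\delta^2\sigma_{\max}^2,\qquad \theta\sigma_{\min}^2\le\delta^2\rho^2 .$$
*Then a particle filter attains error $C\delta$ with $e^{3\theta}\,\mathrm{poly}(d\Lambda/\delta)$ evaluations of $D$.*

*(b) Let $n_x=n_y=n\ge2$ and $\theta\ge C\ln n$. There is a family of $L$-stable problems with $|x|^2+\epsilon^{-2}|y|^2\le n$, each with a denoiser of error at most $e^{-c\theta}$ on the noise range $(0,\infty)$, with the following property. Every sampler making at most $e^{c\theta}$ evaluations has error at least $1/2$ on some member, at any resolution $\rho\le1$.*

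The proofs are in Appendices A.6 and A.7. Part (b) is unconditional and allows unlimited computation between evaluations. Together, the two parts locate the largest speed at which polynomial cost is guaranteed:
$$\epsilon\asymp\frac1L\sqrt{\frac{\ln n}{n}} .$$

## 4. Comparison with the state of the art

**Bias of conditional samplers.** Liang et al. [3] bound the bias caused by a mismatched score. Aghapour et al. [4] bound it by a conditional mutual information, as the second half of Proposition 1 does. Chen et al. [5] observe in a multi-speed model that a more accurate approximation need not give better reconstructions. We know of no earlier proof that diffusing the condition gives a superpolynomial advantage.

**Hardness.** Gupta et al. [6] proved that posterior sampling from equal-speed scores is cryptographically hard. Theorems 3(c) and 4(b) adapt their idea of hiding a function's output until its input can be decoded. Theorem 4(b) adds stability and an exponent that matches an algorithm. Ghio et al. [7] and Montanari and Vu [8] identified distributions whose scores are conjecturally harder than sampling. The form of Theorem 3(a), in which a computationally optimal denoiser produces wrong samples, follows [8]. The new point is that one choice of speed escapes both obstructions on the same problem.

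**Algorithms.** Theorem 2 is a discrete, conditional version of the Wasserstein action argument of Guo, Tao and Chen [9]. Its discretization step uses the information-theoretic approach of [10]. Xun, Gupta and Price [11] anneal the measurement noise for priors that are globally or locally log-concave, an assumption Corollary 1 does not make. The particle filter in Theorem 4(a) is essentially that of Trippe et al. [12], and Strasman et al. [13] give non-asymptotic bounds for related methods. Our analysis is a sequential form of the truncation in [14]. It tolerates polynomially small score error even with exponentially many particles.

## 5. Conclusions and future work

The speed of the condition can decide whether conditional generation is tractable, and the best speed can lie strictly between those of CDE and CDiffE. The gain comes from accepting a large approximation error and removing its effect with corrector steps.

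The results have limits. The separating example is cryptographic, and its polynomial exponents are not optimized. Theorem 3(a) shows that minimizing the CDE loss cannot guarantee good samples; it does not say that every CDE network samples badly. We treat constant speed ratios and do not analyze gradient descent. Whether a comparable gain occurs for natural images remains open.

## Appendix A. Proofs

### A.1. Standard facts and one Gaussian step

We use three standard facts [15, 16].

**(F1)** Let $e(\lambda)$ be the minimum mean squared error for $z$ given $Z=z+\lambda^{-1/2}\zeta$. Then
$$\tfrac{d}{d\lambda}I(z;Z)=\tfrac12e(\lambda),\qquad -e'(\lambda)=\mathbb E\operatorname{tr}\big(\mathrm{Cov}(z|Z)^2\big).$$

**(F2)** If two laws $p,p'$ have exact denoisers $m,m'$, then
$$\int_\sigma^\infty\mathbb E_p|m-m'|^2\frac{ds}{s^3}\le \mathrm{KL}(p*\mathcal N_\sigma\|p'*\mathcal N_\sigma)\le\frac{W_2^2(p,p')}{2\sigma^2}.$$

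**(F3)** If $\nu'$ is proportional to a log-concave measure times a Gaussian density with covariance $\tau^2I$, then
$$W_2(\nu,\nu')\le\tau^2\,\|\nabla\ln(d\nu/d\nu')\|_{L^2(\nu)} .$$
This combines the logarithmic Sobolev and Talagrand inequalities.

**Lemma 1.** *Let $z$ have dimension at most $d$, let $Z=z+\sigma\zeta$, and let $m=\mathbb E[z|Z]$. Let $V$ be any square-integrable vector, and let $\zeta'$ be independent of $(z,Z,V)$. If $\eta>0$ and $s^2\ge\eta\sigma^2/2$, then*
$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\eta(z-m)+V+s\zeta'\,|\,Z)\,\big\|\,\mathcal N_s\big)\le12\eta^2d^2+\frac{\mathbb E|V|^2}{s^2}.$$

*Proof.* Write the vector as $T_1+T_2$, where
$$T_1=\eta(z-m)+s\zeta_1/\sqrt2,\qquad T_2=V+s\zeta_2/\sqrt2 .$$
Compare $(T_1,T_2)$ with two independent centered Gaussians of variance $s^2/2$. By the chain rule and convexity, $T_2$ contributes at most $\mathbb E|V|^2/s^2$.

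Put $\lambda_0=2\eta^2/s^2\le4\eta/\sigma^2$. By (F1), $T_1$ contributes
$$\frac{\lambda_0}2e(\sigma^{-2})-I(z;T_1|Z)=\frac12\int_0^{\lambda_0}\big[e(\sigma^{-2})-e(\sigma^{-2}+\lambda)\big]d\lambda .$$
At any noise level, $\operatorname{tr}\mathrm{Cov}(z|Z)\le\mathbb E[|z-Z|^2|Z]$. Hence $-e'(\lambda)\le3d^2\sigma^4$ for $\lambda\ge\sigma^{-2}$. The contribution is at most $\frac34\lambda_0^2d^2\sigma^4\le12\eta^2d^2$. ∎

**The reverse chain.** Let $\sigma_{j+1}=e^{-h}\sigma_j$ with $h\le1/4$. Let $Z_j$ be the forward diffusion of $z$ at level $\sigma_j$, and let $P$ be the law of this Markov chain. The Brownian bridge formula gives
$$Z_{j+1}=Z_j+\eta(z-Z_j)+\sqrt{\eta(1-\eta)}\,\sigma_j\zeta_j,\qquad\eta=1-e^{-2h}.$$
The *model chain* $Q$ replaces $z$ by $D(Z_j,\sigma_j)$. If both chains have the same initial law, Lemma 1 with $V=\eta(m-D)$ yields
$$\mathrm{KL}(P\|Q)\le\sum_j\Big(48h^2d^2+\frac{4h}{\sigma_j^2}\,\mathbb E|D-m|^2(Z_j,\sigma_j)\Big).\tag{2}$$

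### A.2. Proof of Proposition 1

Since $\mathbb E[m_0|x_\sigma,y_\sigma]=m^x$,
$$\mathbb E|D^x-m_0|^2=\mathbb E|D^x-m^x|^2+\mathbb E|m^x-m_0|^2 .$$
Integrate over $\sigma$. The left side becomes the average of $\mathcal E_0(D')$ over a Gaussian $\xi_0$, which proves the first claim.

The integrand of $\mathcal A_\epsilon$ is a difference of two minimum mean squared errors. On $[\sigma,2\sigma]$ it can only increase if the diffused condition is replaced by $y_{2\sigma}$. Let $y'$ be a conditionally independent copy of $y$ given $y_{2\sigma}$. By (F2) and stability, this interval contributes at most
$$\frac{\mathbb E\,W_2^2\big(p(\cdot|y),p(\cdot|y_{2\sigma})\big)}{2\sigma^2}\le\frac{L^2\,\mathbb E|y-y'|^2}{2\sigma^2}\le4\theta .$$
Sum over the dyadic intervals. ∎

### A.3. Proof of Theorem 1

Rescale $y$ and $\epsilon$ so that $L_A=1$. Draw $\ln\sigma$ uniformly from its range. Since $\epsilon\ge1$,
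$$\mathcal E_\epsilon(D)\le\Lambda\,\mathbb E\big[|D-m|^2/\sigma^2\big].$$
Put $\beta=(c\delta/(d\Lambda))^3$. Choose $t^2$ of order $d+\ln(1/\beta)$ so that a standard Gaussian vector in $\mathbb R^d$ has norm above $t$ with probability at most $\beta^2$. The hypothesis gives $\epsilon\ge8t^2$. Write $\tau=\epsilon\sigma$.

*The likelihood is nearly flat.* The law $p(x|x_\sigma,y_\sigma)$ is $p(x|x_\sigma)$ reweighted by
$$w(x')=\exp\frac{|y_\sigma-A(x_\sigma)|^2-|y_\sigma-A(x')|^2}{2\tau^2}.$$
With probability at least $1-2\beta^2$, we have $|y_\sigma-A(x_\sigma)|\le2t\tau$. In that case, on the ball of radius $2t\sigma$ around $x_\sigma$, the function $\ln w$ has Lipschitz constant at most $4t/\tau\le1/(2t\sigma)$. Thus $1/e\le w\le e$ on this ball.

*Exact samples.* Let $\mathcal B$ be the ball of radius $t\sigma$ around $x_\sigma$. Let $m_{\mathcal B}$ be the mean of $(x,A(x))$ under the reweighted law restricted to $\mathcal B$. Jensen's inequality and Cauchy–Schwarz give $\mathbb E[|m-m_{\mathcal B}|^2/\sigma^2]\le Ct^2\beta$.

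Draw $\lceil1/\beta\rceil$ independent samples $x^i$ from $p(x|x_\sigma)$. They all lie in $\mathcal B$ except with probability $O(\beta)$. Given this event, the vectors $w(x^i)\big((x^i,A(x^i))-m_{\mathcal B}\big)$ are independent, centered and of norm $O(t\sigma)$. So the $w$-weighted average of $(x^i,A(x^i))$ has mean squared distance $O(t^2\sigma^2\beta)$ from $m_{\mathcal B}$.

*Approximate samples.* To define $D$, replace each $x^i$ by the output of the model chain of $D_0$, run from $x_\sigma$ down to level $\beta\sigma$ in $K'$ steps. By (2), averaged over $\sigma$, the divergence of this chain is at most
$$C\big(d^2\ln^2(1/\beta)/K'+\ln(1/\beta)/N\big).$$
This is at most $\beta^4$ for polynomial $K'$ and $N$. By Pinsker's inequality, all outputs can be coupled to equal $x^i+\beta\sigma\zeta_i$ with $|\zeta_i|\le t$, except with probability $O(\beta)$. These displacements change the weighted average by $O(\beta t\sigma)$.

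Finally, project the estimate onto the ball of radius $3t\sigma$ around $(x_\sigma,A(x_\sigma))$. This has no effect outside the exceptional events. The distance from $m$ to that center has fourth moment $O(d^2\sigma^4)$. By Cauchy–Schwarz, the exceptional events therefore add $O(t^2\sqrt\beta)$ to $\mathbb E[|D-m|^2/\sigma^2]$. Altogether $\mathbb E\,\mathcal E_\epsilon(D)\le C\Lambda t^2\sqrt\beta\le\delta$. ∎

### A.4. Proof of Theorem 2

Write $\mu^j=\mu_{\epsilon\sigma_j}$ for the posterior of $x$ given $Y_j$.

**Lemma 2.** *For every joint law, the sampler (1) satisfies*
$$\mathrm{err}^2\le C\Big[\frac{\mathbb E|x|^2}{\sigma_{\max}^2}+\gamma\mathcal E_\epsilon(D)+\frac{\gamma^2d^2\Lambda^2}K+\sum_{j<K}\mathbb E\frac{W_2^2(\mu^j,\mu^{j+1})}{\eta\sigma_j^2}+\frac{\mathbb EW_2^2(\mu^K,p(\cdot|y))}{\rho^2}\Big].$$

*Proof.* Since $2h\le\eta\le1/2$, we have $s_j^2\ge(2\eta-\eta^2-2h)\sigma_j^2\ge\eta\sigma_j^2/2$.

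Condition on $(y,\xi,\omega)$. We construct an ideal Markov chain with $X_j\sim\mu^j*\mathcal N_{\sigma_j}$. Given $X_j$, draw $z$ from $p(x|X_j,Y_j)$, so that $z\sim\mu^j$. Draw $z^+$ given $z$ from an optimal coupling of $\mu^j$ and $\mu^{j+1}$, and set
$$X_{j+1}=z^++(1-\eta)(X_j-z)+s_j\zeta_j .$$
The vector $X_j-z$ has law $\mathcal N_{\sigma_j}$ and is independent of $(z,z^+)$. So $X_{j+1}$ has the required law.

This update differs from (1) by $\eta(z-m^x)+V$, where $V=\eta(m^x-D^x)+z^+-z$. By Lemma 1, the expected divergence of the ideal transition from the actual one is at most
$$12\eta^2d^2+\frac{4\eta}{\sigma_j^2}\mathbb E|D^x-m^x|^2+\frac{4W_2^2(\mu^j,\mu^{j+1})}{\eta\sigma_j^2}.$$

After averaging over $(y,\xi)$, the ideal pair $(X_j,Y_j)$ has the law of $(x_{\sigma_j},y_{\sigma_j})$. After averaging over $\omega$ as well, the middle terms sum to at most $4\gamma\mathcal E_\epsilon(D)$. The initial divergence is at most $\mathbb E|x|^2/(2\sigma_0^2)$.

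The ideal output has law $\mu^K*\mathcal N_\rho$, which (F2) compares with $p(\cdot|y)*\mathcal N_\rho$. The chain rule, Pinsker's inequality and the triangle inequality finish the proof. ∎

For an $S$-regular problem, $\mathbb EW_2^2(\mu^j,\mu^{j+1})\le S^2\epsilon^2h^2\sigma_j^2$ for each $\omega$. The last term of Lemma 2 is at most $S^2\epsilon^2\sigma_{\min}^2/\rho^2$. This gives the bound in Theorem 2.

Now let $p(y)$ be log-concave and let $\tau>\tau'>0$. Let $\nu$ and $\nu'$ be the posteriors of $y$ given $Y=y+\tau\xi$ and $Y'=y+\tau'\xi$. Stability gives $W_2(\mu_\tau,\mu_{\tau'})\le LW_2(\nu,\nu')$. Moreover,
$$\tau'^2\,\nabla\ln\frac{d\nu}{d\nu'}(\tilde y)=(Y-Y')-\Big(1-\frac{\tau'^2}{\tau^2}\Big)(Y-\tilde y).$$
Averaged over $(y,\xi)$ and $\tilde y\sim\nu$, the two terms have root mean square at most $(\tau-\tau')\sqrt{n_y}$ and $2(\tau-\tau')\sqrt{n_y}$. So (F3) gives regularity with $S=3L\sqrt{n_y}$. For $\tau'=0$, use $\mathbb EW_2^2(\nu,\delta_y)\le2n_y\tau^2$ instead. ∎

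### A.5. Proof of Theorem 3

**Construction.** One-way functions give two objects [17–19]:

- a polynomial-time map $g:\{\pm1\}^k\to\{\pm1\}^{2k}$ whose value at a uniform input is indistinguishable from uniform;
- a keyed permutation $\pi$ of $\{\pm1\}^k$, efficiently computable and invertible given the key, which for a random key is indistinguishable as an oracle from a uniform permutation.

Indistinguishable means that polynomial-size circuits have advantage smaller than every inverse polynomial.

Let $b,b'$ be uniform in $\{\pm1\}^k$ and let $a\sim\mathcal N(0,k^6I_{2k})$, all independent. Set
$$x=(u,v,w)=\big(k^{-5}b,\ a+g(b),\ b'\big),\qquad y=(y^{(1)},y^{(2)})=\big(k^{-20}a,\ k^{-4}\pi(b')\big).$$
Then $y$ is a function of $x$. The vector $a$ masks $g(b)$. A clean condition removes the mask while $b$ is still hidden by noise, whereas a diffused condition keeps it in place until $b$ can be read.

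Let $r=v_\sigma-\mathbb E[a|y^{(1)}_\sigma]$. Gaussian conditioning gives $r=g(b)+s\zeta$, with $\zeta$ independent of $(b,y_\sigma^{(1)})$, where
$$s^2=\sigma^2+\frac{\kappa\sigma^2}{1+\kappa\sigma^2k^{-6}},\qquad\kappa=(k^{20}\epsilon)^2 .$$
All information about $(b,b')$ is therefore carried by four Gaussian channels with independent noises.

| Observation | String observed | Ratio of amplitude to noise |
|---|---|---|
| $u_\sigma$ | $b$ | $k^{-5}/\sigma$ |
| $r$ | $g(b)$ | $1/s$ |
| $w_\sigma$ | $b'$ | $1/\sigma$ |
| $y^{(2)}_\sigma$ | $\pi(b')$ | $k^{-4}/(\epsilon\sigma)$ |

Call a channel *sharp* if its ratio is at least $k$. Taking signs then recovers its string, except with probability $e^{-\Omega(k^2)}$.

Call a channel *faint* if its ratio $\lambda$ is at most $k^{-2}$. Its output $o$, normalized to unit noise, satisfies $|o|\le k$ except with probability $e^{-\Omega(k^2)}$. In that case the likelihood factor $\exp(\lambda\langle o,\cdot\rangle)$ lies in $[1/e,e]$ for every candidate string.

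**Small denoisers in (b) and (c).** Given $(b,b')$, the posterior mean of $(x,y)$ is an explicit affine function of the observations. It varies by at most a polynomial amount as $(b,b')$ varies. It therefore suffices to sample $(b,b')$ from its posterior efficiently, with exponentially small expected error. Averaging polynomially many such conditional means gives $\mathcal E_\epsilon\le k^{-q}$ in expectation, and the random bits can then be fixed.

- Let $\epsilon\ge k^{-11}$. If $\sigma\le k^{-6}$, then $u_\sigma$ is sharp and determines $b$. Otherwise $s^2\ge k^6/2$, so $r$ is faint. We then propose $b$ from its product posterior given $u_\sigma$ and use rejection sampling for the factor from $r$.
- Let $\epsilon\le k^{-10}$. Then $y^{(2)}_\sigma$ is sharp for all $\sigma\le k^5$, and applying $\pi^{-1}$ gives $b'$.
- Let $\epsilon\ge k^{-1}$. If $\sigma\le1/k$, then $w_\sigma$ is sharp. Otherwise $y^{(2)}_\sigma$ is faint, and rejection sampling from the product posterior given $w_\sigma$ produces $b'$.

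In the last case the denoiser uses only forward evaluations of $\pi$. There we fix the random bits independently of the key, so that the error is small on average over the key.

**Sampling in (b).** The blocks $(u,v,y^{(1)})$ and $(w,y^{(2)})$ are independent, so the squared Wasserstein distances in Lemma 2 split into two parts.

The first block is $k^{20}$-stable, because changing $y^{(1)}$ translates its posterior, and its condition is Gaussian. By Theorem 2 it is regular with $\epsilon^2S^2\le18k^{21}$. In the second block $y_\sigma^{(2)}$ is always sharp, so each expected squared distance is $e^{-\Omega(k^2)}$.

Take $\gamma=k^{23}$ and $K=k^{51}$. We have $\Lambda=23\ln k$ and $\mathbb E|x|^2=O(k^7)$. The five terms of Lemma 2 are, in order,
$$O(k^{-3}),\quad O(k^{-2}),\quad O(k^{-3}\ln^2k),\quad O(k^{-2}\ln k),\quad O(k^{-3}).$$
This proves (b).

**Failure in (c).** A sample from $p(\cdot|y)*\mathcal N_\rho$ satisfies $\operatorname{sign}w=b'$ with probability $1-o(1)$. A polynomial-size sampler, together with our denoiser, receives $\pi(b')$ and makes $T=\mathrm{poly}(k)$ forward queries to $\pi$. For a uniform permutation it finds $b'$ with probability at most $(T+1)2^{-k}$. This experiment can be run with oracle access to $\pi$, so the probability is $o(1)$ for the keyed permutation too. This proves (c).

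**The loss in (a).** Now $\kappa\le1$. Hence $\sigma^2\le s^2\le2\sigma^2$ and $1\le d(s^2)/d(\sigma^2)\le2$. Write the $v$-block of a denoiser as
$$D^v=v_\sigma-\frac{\sigma^2}{s^2}(r-f).$$
The exact denoiser corresponds to $f^*=\mathbb E[g(b)|x_\sigma,y_\sigma]$. The block contributes
$$\mathcal E^v(f)=\int\Big(\mathbb E|g(b)-f|^2-\mathbb E|g(b)-f^*|^2\Big)\frac{\sigma\,d\sigma}{s^4}$$
to the optimization error.

Let $f^\circ=\tanh(r/s^2)$, applied coordinatewise. Let $e_1(s)$ be the minimum mean squared error for a uniform sign in Gaussian noise of standard deviation $s$. By symmetry, $\mathbb E|g(b)-f^\circ|^2=2k\,e_1(s)$. We claim that every polynomial-size $f$ satisfies
$$\mathcal E^v(f)\ge\mathcal E^v(f^\circ)-o(1).\tag{3}$$

Clipping $f$ to $[-1,1]^{2k}$ only lowers its error, so assume that its squared error is at most $8k$. For $\sigma\ge1/k$, make two changes:

1. Replace $u_\sigma$ by pure noise. This costs at most $k^{-9/2}/\sigma$ in total variation.
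2. Replace $g(b)$ by a uniform string. The experiment can now be simulated from $g(b)$ alone, so the expected squared error changes by less than any inverse polynomial.

The second bound is uniform in $\sigma$, $\epsilon$ and the key, because these can be built into the distinguishing circuit. After both changes, $f^\circ$ is the optimal predictor. Therefore
$$\mathbb E|g(b)-f|^2\ge2k\,e_1(s)-8k^{-7/2}/\sigma-o(k^{-2}).$$
The two error terms integrate to $o(1)$ against $d\sigma/\sigma^3$ on $\sigma\ge1/k$. On $\sigma<1/k$ we have $e_1(s)\le4e^{-1/(4\sigma^2)}$, so this range contributes $o(1)$ to $\mathcal E^v(f^\circ)$. This proves (3).

Let $e_g(s)$ be the minimum mean squared error for $g(b)$ given $r$ alone. It lies between $\mathbb E|g(b)-f^*|^2$ and $2k\,e_1(s)$. Using $\sigma\,d\sigma\ge\frac12s\,ds$ and (F1),
$$\mathcal E^v(f^\circ)\ge\frac12\int\big(2k\,e_1(s)-e_g(s)\big)\frac{ds}{s^3}\ge\frac12\big(2k\ln2-o(1)-k\ln2\big).$$
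Here we used that $g(b)$ has entropy at most $k\ln2$, and that the omitted noise levels contribute $o(1)$ to the integral of $2k\,e_1$. Since $\frac12\ln2>\frac13$, (3) gives the lower bound $k/3$.

**Failure in (a).** Replace the $v$-block of any polynomial-size denoiser by the one given by $f^\circ$. By (3), the loss increases by at most $o(1)$.

Given $\omega$, the coordinates of $v$ in (1) now evolve independently. Each update is odd under a simultaneous sign change of that coordinate, $a_i$ and the associated noises. Hence $\operatorname{sign}(\hat v-a)$ is uniform on $\{\pm1\}^{2k}$, whatever $\gamma$ and $K$ are. It lies in the range of $g$ with probability at most $2^{-k}$.

For a sample from $p(\cdot|y)*\mathcal N_\rho$, the same event has probability $1-o(1)$. Since $a$ is determined by $y$, the sampling error is $1-o(1)$. ∎

**The regular subproblem.** Part (a) used only $(u,v,y^{(1)})$, which is regular. Its forward operator has the Lipschitz extension
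$$(u,v)\mapsto k^{-20}\Big(v-\min\{1,k^5\min_i|u_i|\}\,g(\operatorname{sign}u)\Big).$$
Its prior has a small denoiser by the rejection argument above, with $s^2=\sigma^2+k^6$. This proves the claim made after Theorem 3.

### A.6. Proof of Theorem 4(a)

Divide $y$ by $\epsilon$. The speeds become equal, and the stability constant becomes $\ell=\epsilon L\le1$. Use the grid of Section 3.1 with $K=\lceil4d^2\Lambda^2/\delta^2\rceil$.

Let $P$ and $Q$ be the true and model chains for $Z_j=(X_j,Y_j)$, with $Q$ started from $\mathcal N_{\sigma_0}$. Put $\delta_\omega=\mathrm{TV}(P,Q)$. By (2), (F2) and Pinsker's inequality, $\mathbb E\delta_\omega\le C\delta$. Fix $\omega$ from now on.

**The filter.** Draw $Y=Y_{0:K}$ by diffusing $y$ forward. Under $Q$, the vectors $X_{j+1}$ and $Y_{j+1}$ are independent Gaussians given $Z_j$. Define the weight and the kernel
$$G_j(x')=Q(Y_{j+1}|x',Y_j),\qquad M_j(x',\cdot)=Q(X_{j+1}\in\cdot\,|x',Y_j).$$
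Start with $N$ independent particles from $\mathcal N_{\sigma_0}$. At step $j$, each new particle independently picks a parent with probability proportional to $G_j$ and moves by $M_j$. Return a uniformly chosen final particle, with noise added to reach level $\rho$. This takes $NK$ evaluations of $D$.

Let $q_j=Q(X_j\in\cdot\,|Y_{0:j})$, and let $R_j$ be the density of $Q(X_j\in\cdot\,|Y)$ with respect to $q_j$.

**Lemma 3.** *Fix $Y$ and $B\ge1$, and let $\beta=Q(\max_jR_j(X_j)>B\,|\,Y)$. The chosen final particle has law within $\beta+(K+1)\sqrt{B/N}$ of $q_K$ in total variation.*

*Proof.* Normalize $G_j$ so that $q_j(G_j)=1$. Then $R_K=1$ and $R_j=G_jM_jR_{j+1}$. Define
$$\psi_K=1,\qquad\psi_j=\mathbf 1_{\{R_j\le B\}}G_jM_j\psi_{j+1}.$$
Then $0\le\psi_j\le\min(R_j,B)$ and $q_0(\psi_0)=1-\beta$.

Let $q_j^N$ be the empirical measure of the particles, and let $\Pi_j=\prod_{i<j}q_i^N(G_i)$. Induction gives $\mathbb E[\Pi_jq_j^N(f)]=q_j(f)$ for bounded $f$.

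Put $V_j=\Pi_jq_j^N(\psi_j)$, and let $\bar V_j$ be its mean given the earlier generations. Then
$$\bar V_0=1-\beta,\qquad\bar V_{j+1}\ge V_j,\qquad V_K=\Pi_K .$$
The conditional variance of $V_j$ is at most $(B/N)\Pi_j\bar V_j$. Since $\mathbb E\Pi_j=1$ and $\mathbb E\bar V_j\le1$, Cauchy–Schwarz gives $\mathbb E|V_j-\bar V_j|\le\sqrt{B/N}$. Consequently
$$\mathbb E(1-\Pi_K)_+\le\beta+(K+1)\sqrt{B/N}.$$
For $0\le f\le1$, we have $\mathbb Eq_K^N(f)-q_K(f)=\mathbb E[(1-\Pi_K)q_K^N(f)]\le\mathbb E(1-\Pi_K)_+$. ∎

**Lemma 4.** *Under the true law, $\mathbb E\big[(p(X_j|y)/p(X_j|Y_j))^{1/10}\big]\le e^{0.3\theta}$.*

*Proof.* The functional $\int p_1^{1.1}p_2^{-0.1}$ is jointly convex. For Gaussians with covariance $\sigma^2I$ and means differing by $\Delta$, it equals $\exp(0.055|\Delta|^2/\sigma^2)$.

Let $y'$ be a conditionally independent copy of $y$ given $Y_j$. Convexity and stability bound the expectation by $\mathbb E\exp(0.055\,\ell^2|y-y'|^2/\sigma_j^2)$. Both $y-Y_j$ and $y'-Y_j$ have law $\mathcal N_{\sigma_j}$, and $|y-y'|^2\le2|y-Y_j|^2+2|y'-Y_j|^2$. Cauchy–Schwarz gives the bound
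$$(1-0.44\ell^2)^{-n_y/2}\le e^{0.3\theta}.\qquad∎$$

To finish, use $P(X_j|Y_{0:j})=p(X_j|Y_j)$ to write
$$R_j(X_j)=\frac{Q(X_j|Y)}{p(X_j|y)}\cdot\frac{p(X_j|y)}{p(X_j|Y_j)}\cdot\frac{P(X_j,Y_{0:j})}{Q(X_j,Y_{0:j})}\cdot\frac{Q(Y_{0:j})}{P(Y_{0:j})}.$$
Let $t=(K+1)/\delta$. Under the true law:

- The first and fourth factors have mean one, so each exceeds $t$ with probability at most $1/t$.
- By Lemma 4, the second exceeds $e^{3\theta}t^{10}$ with probability at most $1/t$.
- The event that the third exceeds $t$ has $Q$-probability at most $1/t$. Its intersection with $\{dQ/dP\ge1/2\}$ therefore has $P$-probability at most $2/t$.

Also $P(dQ/dP<1/2)\le2\delta_\omega$. With $B=e^{3\theta}t^{13}$, a union bound gives
$$P\big(\max_jR_j(X_j)>B\big)\le5\delta+2\delta_\omega .$$

The conditional laws $P(\cdot|Y)$ and $Q(\cdot|Y)$ differ by at most $2\delta_\omega$ on average. Take $N=\lceil Bt^2\rceil$. By Lemma 3, the final particle is within $C(\delta+\delta_\omega)$ of $P(X_K\in\cdot\,|Y)$ on average.

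After blurring to level $\rho$, this law is $p(\cdot|Y_K)*\mathcal N_\rho$. Stability gives
$$\mathbb EW_2^2\big(p(\cdot|Y_K),p(\cdot|y)\big)\le2\theta\sigma_{\min}^2 .$$
So (F2) and Pinsker's inequality add at most $C\delta$. Averaging over $\omega$ completes the proof. ∎

### A.7. Proof of Theorem 4(b)

Rescale as in A.6, so that $\theta=\ell^2n$. The hypothesis forces $n$ to be large. After setting at most three coordinates to zero, we may assume that $4$ divides $n$. Identify $\mathbb F_2^n$ with the cube $\{\pm\frac12\}^n$.

**Separated sets that look alike under noise.** There is a binary matrix $H$ of size $(n/2)\times n$ such that:

1. the kernel of its last $n/4$ rows has minimum Hamming distance greater than $n/40$;
2. $\sum_{\lambda\ne0}(5/16)^{\mathrm{wt}(H^\top\lambda)}\le0.95^n$, where $\lambda$ ranges over $\mathbb F_2^{n/2}$.

Indeed, for a uniform $H$, the expected number of words violating the first property is at most $2^{0.17n-n/4}$. The sum in the second has mean at most $2^{n/2}(21/32)^n<0.93^n$. The second property also forces $H$ to have full rank.

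Consider the $2^{n/4}$ cosets of $\ker H$ whose syndromes vanish in the last $n/4$ coordinates. Their pairwise Euclidean distances are at least $\sqrt n/7$.

Blur the uniform law on one coset by $\mathcal N_1$. Its density relative to the blurred uniform law on the cube is
$$\sum_\lambda\pm\prod_{i\in\operatorname{supp}(H^\top\lambda)}\tanh(Y_i/2).$$
Under the reference law, the variables $\tanh(Y_i/2)$ are independent and centered, with second moment at most $5/16$. So the $\chi^2$ divergence, and hence the KL divergence, is at most $0.95^n$.

**The problems.** Let $r=\sqrt\theta/14$ and $M=\lfloor e^{r^2/16}\rfloor$. Choose $M$ of these cosets, $\mathcal C_1,\dots,\mathcal C_M$. The Gilbert–Varshamov bound gives at least $e^{n/8}\ge M$ binary words at pairwise Hamming distance at least $n/4$. Scaling them gives points $x^1,\dots,x^M$ of norm $r$ with pairwise distances in $[r,2r]$.

For a permutation $\pi$ of $\{1,\dots,M\}$, draw $i$ uniformly, set $x=x^i$, and draw $y$ uniformly from $\mathcal C_{\pi(i)}$. This problem is $\ell$-stable, because $2r=\ell\sqrt n/7$.

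**The denoiser.** For $\sigma>1$, use the exact denoiser of the law in which $x$ is uniform on the $x^i$ and $y$ is independently uniform on the cube. This does not involve $\pi$. By convexity of KL and (F2), its error on $(1,\infty)$ is at most $0.95^n$.

For $\sigma\le1$, let $x^{\hat\imath}$ be the point nearest to $x_\sigma$, and return the exact posterior mean under the hypothesis $i=\hat\imath$. This needs only the value $\pi(\hat\imath)$. We have $\Pr(\hat\imath\ne i)\le Me^{-r^2/(8\sigma^2)}$. By Jensen's inequality,
$$\mathbb E|D-m|^2\le\mathbb E\big|D-\mathbb E[(x,y)|x_\sigma,y_\sigma,i]\big|^2\le2nMe^{-r^2/(8\sigma^2)} .$$
The error on $(0,1]$ is thus at most $8nr^{-2}e^{-r^2/16}$. Since $C\ln n\le\theta\le n$, the total error is at most $e^{-c\theta}$.

**The query bound.** Let $\pi$ be uniform. The condition reveals only $\pi(i)$, and each evaluation of $D$ can be simulated by one forward query to $\pi$. After $T$ evaluations, a sampler therefore identifies $i$ with probability at most $(T+1)/M$.

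For $\rho\le1$, nearest-point decoding of a sample from $p(\cdot|y)*\mathcal N_\rho$ identifies $i$ with probability at least $1-1/M$. The sampling error, averaged over $\pi$, is therefore at least $1-(T+2)/M$. This is at least $1/2$ when $T\le e^{c\theta}$. ∎
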